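# Nearly Tight State-Preparation Bounds for Quantum Gradient Descent on Convex Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum gradient descent receives an initial point through a state-preparation unitary and returns an encoding of the $T$-th iterate. The algorithms of Nghiem [arXiv:2412.18309] do this for explicitly given polynomials at a cost exponential in $T$. We determine how far the number of black-box calls to that unitary can be reduced. We assume that the objective has degree at most $d$ and is convex and $L$-smooth on $[-1,1]^n$, that the step size is at most $1/L$, and that the iterates stay in $[-1/2,1/2]^n$. Then $\mathcal O(d^2T\log(nT/\epsilon))$ calls give an $\epsilon$-approximate block encoding, whatever the number of monomials. This bound counts calls and not gates. For every $\gamma>0$, every $d\ge4$ and all large $T$, we construct an objective that needs $\Omega_\gamma((d^2T)^{1-\gamma})$ calls at a precision of order $1/(d\sqrt T)$. For separable objectives the worst-case cost is $\Theta(d\sqrt T\log(1/\epsilon))$, provided $d\ge4$ and $\exp(-3^{T/2})\le\epsilon\le c/(d^2T)$ for a small constant $c$.

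## I. Introduction

A quantum computer stores $n$ numbers in the amplitudes of $\log n$ qubits, and quantum singular value transformation (QSVT) [3] applies polynomials to such data. Iteration is harder. A nonlinear step consumes several copies of its input, so the costs of successive steps multiply. The quantum gradient descent algorithm of Rebentrost et al. [2] is exponential in the number $T$ of steps for this reason.

Nghiem [1] removed the oracle for the objective. His algorithms take its coefficients as classical information and return a block encoding of the diagonal matrix that holds the $T$-th iterate. One algorithm treats sums of $K$ monomials with at most $v$ variables each. The other treats separable functions $\sum_i\mathscr F(x_i)$. Both remain exponential in $T$, and Ref. [1] points to convex objectives as the place to look for an improvement.

In this work we find nearly tight bounds for convex objectives of both types. We count calls to the unitary that prepares the initial point, under the assumptions (C) and (D) of Section II. Constant factors are omitted from the table.

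| Objective | Ref. [1] (no convexity needed) | Upper bound | Lower bound |
|---|---|---|---|
| Generic | $(K^2dv^2\log\frac1\epsilon)^T$ | $d^2T\log\frac{nT}{\epsilon}$ | $(d^2T)^{1-\gamma}$ |
| Separable | $(d\log\frac1\epsilon)^T$ | $d\sqrt T\log\frac{dT}\epsilon$ | $d\sqrt T\log\frac1{\epsilon d\sqrt T}$ |

Both lower bounds require $d\ge4$ and $\epsilon\le c/(d\sqrt T)$. The generic one holds for each $\gamma>0$ and large $T$, with constants depending on $\gamma$, in $\mathcal O(d^4T^2)$ variables. The separable one also requires $\epsilon\ge\exp(-3^{T/2})$. High precision is the relevant regime, because amplitudes typically have size $n^{-1/2}$.

One length scale, $1/(d\sqrt T)$, underlies all four bounds. Complex perturbations of that size stay small for $T$ steps. The upper bounds therefore measure the initial point only to this coarse accuracy, in such a way that the measurement error averages out. Conversely, $T$ steps leave time for nonlinear computation on signals of this size. We use this to make gradient descent on one fixed convex polynomial evaluate a formula on nearly $d^2T$ of them.

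Section II fixes the model and reviews earlier work. Section III proves the bounds. Section IV discusses convexity and gate counts, and Section V concludes. The standard tools are stated in the Appendix.

## II. Review of Gradient Descent and Previous Work

Let $f$ be a real polynomial of degree at most $d$ in $n\ge2$ variables. Gradient descent with step size $\eta$ is
$$\mathbf x_{t+1}=g(\mathbf x_t),\qquad g(\mathbf x)=\mathbf x-\eta\nabla f(\mathbf x).$$
We write $g^t$ for the $t$-fold composite, $G=g^T$, and $Dg$ for the Jacobian. Unmarked norms are Euclidean or operator norms. As in [1], the domain is $\mathscr D=[-1/2,1/2]^n$. We make two assumptions.

**(C)** $0\preceq\eta\nabla^2f(\mathbf x)\preceq I$ for all $\mathbf x\in[-1,1]^n$.

**(D)** The initial point is *admissible*, meaning that $g^t(\mathbf x_0)\in\mathscr D$ for $0\le t\le T$.

The input is a unitary $U$ on $\mathcal O(\log n)$ qubits such that the first $n$ entries of $\psi=U|0\rangle$ form $\mathbf x_0$. A *query* is a use of $U$ or $U^\dagger$, possibly controlled. The rest of the circuit may depend arbitrarily on $f,\eta,T$ and the precision $\epsilon\in(0,1/2]$. There are two tasks.

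* The *block task* is to produce an $\epsilon$-approximate block encoding of $\operatorname{diag}(\mathbf x_T)$.
* In the *state task* we are given $\lambda\in(0,1]$ with $\|\mathbf x_T\|\ge\lambda$. The circuit must flag success with probability at least $1/2$, and then hold a state within trace distance $\epsilon$ of $\mathbf x_T/\|\mathbf x_T\|$.

The algorithms of [1, 2] and of the sequel [4] are exponential in $T$. Tomography followed by classical descent avoids this, but costs polynomially in $n$ and $1/\epsilon$. Efficient quantum algorithms are known for quadratic objectives [5], where the square-root approximation of $x^T$ is also available [6]. Carleman linearization handles nonlinear dynamics whose linear part is stable and dominates the nonlinearity [7]. Wang et al. [8] reach $\tilde{\mathcal O}(\sqrt T)$ queries under conditions of that kind. Assumption (C) allows the linear part of $\nabla f$ to vanish altogether.

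The lower bounds for nonlinear dynamics in [7, 9] use trajectories that separate. Under (C) the map $g$ is nonexpansive, so that argument is unavailable. The recent bounds for convex optimization in [10, 11] count queries to an unknown objective, whereas ours is known.

We borrow several ideas. Cancelling Gaussian error by adding imaginary noise is due to Stefanski [12], and unbiased estimation from heterodyne outcomes is standard (see [13]). Our hard problem is close to the surjectivity problem of Beame and Machmouchi [14]. Lemma 3 combines Ambainis's adversary argument [15] with an XOR bound in the spirit of Lee and Roland [16]. Theorem 4 uses the polynomial method [17].

## III. Upper and Lower Bounds for Quantum Gradient Descent

### A. Generic case

We first control $g$ away from the real domain. An imaginary displacement turns out to increase the norm of the Jacobian only at second order.

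**Lemma 1.** *Assume (C). If $\mathbf x\in\mathscr D$, $\mathbf z\in\mathbb C^n$ and $\|\mathbf z-\mathbf x\|_\infty\le\rho\le1/(8d)$, then $\|Dg(\mathbf z)\|\le1+208\,d^2\rho^2$.*

*Proof.* Write $\mathbf z=\mathbf u+i\mathbf y$ with $\mathbf u,\mathbf y$ real, and put
$$A(w)=Dg\big(\mathbf u+w\mathbf y/(4\rho)\big)=\sum_jA_jw^j .$$
The $A_j$ are real symmetric. For $w\in[-1,1]$ the argument lies in $[-1,1]^n$, so $0\preceq A(w)\preceq I$. Fact 3(a) gives $\|A(w)\|\le e^{d|w|}$ on $\mathbb C$. Cauchy's estimate on $|w|=1/d$ then gives $\|A_j\|\le e\,d^j$.

With $\theta=4d\rho\le1/2$ we obtain
$$Dg(\mathbf z)=A(4i\rho)=A_0+iE+R,\qquad \|E\|\le e\theta,\quad\|R\|\le2e\theta^2,$$
where $E$ is real symmetric. Let $H=I-A_0$, so that $A_0^2+H^2\preceq I$. For a complex unit vector $b$, the number $\langle b,iEb\rangle$ is imaginary. Hence
$$\begin{aligned}\|(A_0+iE)b\|^2&=\|A_0b\|^2+\|Eb\|^2-2\operatorname{Re}\langle Hb,iEb\rangle\\&\le1-\|Hb\|^2+\|E\|^2+2\|Hb\|\|E\|\le1+2\|E\|^2 .\end{aligned}$$
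So $\|Dg(\mathbf z)\|\le1+(e^2+2e)\theta^2\le1+208d^2\rho^2$. ∎

For admissible $\mathbf x$, define
$$r=\frac1{20d\sqrt T},\qquad \Omega_{\mathbf x}=\{\mathbf z\in\mathbb C^n:\|g^t(\mathbf z)-g^t(\mathbf x)\|_\infty\le r\ \text{ for }0\le t\le T\}.$$
Lemma 1 and the chain rule give
$$\|Dg^t(\mathbf z)\|\le(1+0.52/T)^T<2\qquad(\mathbf z\in\Omega_{\mathbf x},\ t\le T).\tag{1}$$

Let $\xi=\xi'+i\xi''$, where $\xi',\xi''$ are independent standard Gaussian vectors in $\mathbb R^n$. For a matrix-valued function $\Psi$, write $\Psi^\flat=\Psi/\max(1,\|\Psi\|)$.

**Lemma 2.** *Assume (C), and let $\mathbf x$ be admissible. Let $0<\delta<1$ and*
$$0\le\sigma\le\sigma_\delta:=\frac r{4\sqrt{\log(4n(T+1)/\delta)}} .$$
*Then $\mathbf x+\sigma\xi\in\Omega_{\mathbf x}$ with probability at least $1-\delta$. If $\Psi$ is a matrix of polynomials in $\mathbf z$ with $\|\Psi\|\le1$ on $\Omega_{\mathbf x}$, then*
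$$\|\mathbb E\,\Psi^\flat(\mathbf x+\sigma\xi)-\Psi(\mathbf x)\|\le2\delta .$$

*Proof.* Let $Z_s$ be complex Brownian motion started at $\mathbf x$, normalized so that $Z_{\sigma^2}$ has the law of $\mathbf x+\sigma\xi$. Stop it at time $\sigma^2$, or earlier if some $|g^t(Z_s)_j-g^t(\mathbf x)_j|$ reaches $r$. Call the stopping time $\tau$.

Up to time $\tau$ the path lies in $\Omega_{\mathbf x}$. Each row of $Dg^t$ has norm at most $2$ there, by (1). By Fact 4, the real and imaginary parts of each stopped difference are martingales with quadratic variation at most $4\sigma^2$. Each reaches $r/\sqrt2$ in absolute value with probability at most $2e^{-r^2/(16\sigma^2)}$. A union bound over the $2n(T+1)$ parts shows that the level $r$ is reached with probability at most $\delta$.

The process $\Psi(Z_{s\wedge\tau})$ is a bounded martingale, so $\mathbb E\,\Psi(Z_\tau)=\Psi(\mathbf x)$. Unless the level $r$ is reached, $\Psi(Z_\tau)=\Psi^\flat(Z_{\sigma^2})$. Both matrices always have norm at most $1$. ∎

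The perturbation $\sigma\xi$ has Euclidean length about $\sigma\sqrt{2n}$, yet $n$ enters Lemma 2 only through a logarithm.

To realize the average on a quantum computer we use coherent states. Let $n'$ be the dimension of $U$. For $\alpha\in\mathbb C^{n'}$, set
$$|\alpha\rangle=e^{-\|\alpha\|^2/2}\bigoplus_{j\ge0}\alpha^{\otimes j}/\sqrt{j!}$$
in the symmetric Fock space. These states satisfy
$$\pi^{-n'}\int|\beta\rangle\langle\beta|\,d\beta=I,\qquad|\langle\beta|\alpha\rangle|^2=e^{-\|\alpha-\beta\|^2}.$$

**Algorithm 1.** We are given $\sigma,\delta$ and a continuous map $S$ from $\mathbb C^n$ to matrices of norm at most $1$.

1. Put $\alpha=\psi/(\sqrt2\sigma)$. The particle number of $|\alpha\rangle$ is Poisson with mean $1/(2\sigma^2)$. Its normalized truncation to $J=\mathcal O(\sigma^{-2}+\log(1/\delta))$ particles is therefore within $\delta/2$ of $|\alpha\rangle$. Prepare this truncation by creating the known superposition of numbers $j\le J$ and applying $U$ to the first $j$ of $J$ registers.
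2. The operator
$$O_S=\pi^{-n'}\int S(\sqrt2\sigma\beta_1,\dots,\sqrt2\sigma\beta_n)\otimes|\beta\rangle\langle\beta|\,d\beta$$
is a contraction, by Cauchy–Schwarz and the resolution of the identity. It does not depend on $U$. Apply a unitary dilation of its compression to at most $J$ particles.
3. Undo step 1.

This uses $2J$ queries. The encoded block is within $\delta$ of $\langle\alpha|O_S|\alpha\rangle=\mathbb E\,S(\mathbf x_0+\sigma\xi)$.

For the block task, take $S=\operatorname{diag}(G)^\flat$, $\delta=\epsilon/3$ and $\sigma=\sigma_\delta$. Lemma 2 applies because $\|G\|_\infty\le1/2+r$ on $\Omega_{\mathbf x_0}$.

For the state task, suppose that $s\mathbf x_0$ is admissible for all $s\in[0,1]$. Then
$$\mathbf x_T=G(0)+M\mathbf x_0,\qquad M=\int_0^1DG(s\mathbf x_0)\,ds,\qquad\|M\|\le1 .$$
Take $S(\mathbf z)=\int_0^1(DG/2)^\flat(s\mathbf z)\,ds$. By (1) and Lemma 2, applied at $s\mathbf x_0$ with width $s\sigma$, Algorithm 1 encodes $M/2$ to within $3\delta$.

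Apply this encoding to $\mathbf x_0$ and form a linear combination with the known vector $G(0)$. The flagged component is $\mathbf x_T/(2+\|G(0)\|)$, up to an error $3\delta$. Since $\|G(0)\|\le\|\mathbf x_T\|+1$, this vector has norm at least $\lambda/4$. Choose $\delta$ to be a small multiple of $\lambda\epsilon$ and use $\mathcal O(1/\lambda)$ rounds of amplitude amplification. We have proved the following.

**Theorem 1.** *Under (C) and (D), the block task takes $\mathcal O(d^2T\log(nT/\epsilon))$ queries. If the whole segment from $0$ to $\mathbf x_0$ is admissible, the state task takes $\mathcal O(\lambda^{-1}d^2T\log(nT/(\lambda\epsilon)))$ queries.*

### B. A nearly matching example

We start from a query problem that stays hard at very small bias. Let $N$ be even. An injection $\pi:\{1,\dots,N-1\}\to\{1,\dots,N\}$ misses one value. Put $\chi(\pi)=1$ if that value is at most $N/2$, and $\chi(\pi)=-1$ otherwise. An *oracle* $O_\pi$ is a direct sum, over positions $j$, of unitaries depending only on $\pi(j)$, together with an identity block.

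**Lemma 3.** *Suppose a circuit uses each of $O_{\pi_1},\dots,O_{\pi_k}$ at most $Q$ times, counting inverses and controlled versions. If one of its matrix entries $p$ satisfies $\operatorname{Re}p\cdot\prod_i\chi(\pi_i)\ge\beta>0$ on all inputs, then $Q\ge\frac N2\beta^{1/k}$.*

*Proof.* Let $X_\pm$ be the set of injections with $\chi=\pm1$. Join $\pi^+\in X_+$ to $\pi^-\in X_-$ if they differ at exactly one position. To move along an edge, one overwrites a value in the fully covered half with the missing value. So the graph is $N/2$-regular, and the edges that change a given position form a matching.

Choose $k$ independent uniform edges $(\pi_i^+,\pi_i^-)$. The quantity
$$\mathbb E\sum_{s\in\{\pm1\}^k}s_1\cdots s_k\;p(\pi_1^{s_1},\dots,\pi_k^{s_k})$$
has real part at least $2^k\beta$. Telescope each of the $k$ differences over the calls to the corresponding oracle. This gives at most $Q^k$ terms. In each term, for every $i$, one marked call is replaced by $O_{\pi_i^+}-O_{\pi_i^-}$ (or its adjoint or controlled version). Earlier calls use $\pi_i^+$ and later calls use $\pi_i^-$.

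To bound the expectation of a term, adjoin for each $i$ a register holding an injection. It starts in the uniform superposition over $X_+$ and is finally projected onto the uniform superposition over $X_-$. Unmarked calls are controlled by this register, and the marked call becomes
$$\frac2N\sum_{\text{edges}}|\pi^-\rangle\langle\pi^+|\otimes(O_{\pi^+}-O_{\pi^-}).$$
This operator is block diagonal in the position $j$, and only a matching contributes to each block. Its norm is therefore at most $4/N$. All other factors are unitary, so $2^k\beta\le(4Q/N)^k$. ∎

**Parameters.** Let $d\ge4$, and let $m$ be the largest odd integer with $2m+2\le d$. Then $m\ge d/7$. Let $C_m$ be the Chebyshev polynomial of degree $m$.

Fix an integer $h\ge1$, and put $k=2^h$ and $D=m\sqrt T$. Let $B$ be the largest even integer with $512\,kB^{h+2}\le D^2$, and put
$$N=B^h,\qquad\mu=2(B+2)/D .$$
For $T$ large in terms of $h$, we have $B\ge2$ and
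$$N=\Omega_h\big(D^{2h/(h+2)}\big),\qquad2kN\mu^2\le1/16.\tag{2}$$

**The formula.** We build a tree with leaves at level $0$ and root at level $3h+1$. Each internal node $v$ has an input vector $z$ and a set $P_v$ of positive inputs, and computes
$$q_v=\sum_{j\in P_v}z_j^2-\sum_{j\notin P_v}z_j^2 .$$
Except in item 4, $z$ is the vector of its children. We write $\operatorname{val}(v)$ for the value of $v$ on the input $(\pi_1,\dots,\pi_k)$.

1. For each $i\le k$ and $\nu\le N$, take two complete $B$-ary trees of height $h$ with all inputs positive. In the *data tree*, leaf $j$ has value $1$ if $j<N$ and $\pi_i(j)=\nu$, and value $0$ otherwise. In the *reference tree*, the first leaf has value $1$ and the others have value $0$.
2. A *comparison node* takes the reference root as a positive input and the data root as a negative input. Its value is $1$ if $\pi_i$ misses $\nu$, and $0$ otherwise.
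3. For each $i$, place a complete $B$-ary tree of height $h$ over the $N$ comparison nodes. All inputs are positive, except the last $B/2$ inputs of its top node. That node has value $\chi(\pi_i)$.
4. Place a complete binary tree of *product nodes* over these $k$ nodes. A product node with children $y,y'$ has $z=(y+y',y-y')/\sqrt2$, with only the first input positive. It computes $2yy'$.

The value of the root is a positive multiple of $\prod_i\chi(\pi_i)$.

**The objective.** There is one variable for each node and one *idle* variable, so $n=\mathcal O(kN^2)=\mathcal O(d^4T^2)$. Define $\phi$ by
$$\phi(0)=\phi'(0)=0,\qquad\phi''(u)=\tfrac T4\,C_m(2u/D)^2 .$$
For an internal node $v$, form $z$ from the variables of its children and put
$$\Phi_v(\mathbf u)=\mathbb E_s\Big[\phi\Big(1-u_v+\sum_{j\in P_v}s_jz_j\Big)+\phi\Big(1+u_v+\sum_{j\notin P_v}s_jz_j\Big)\Big],$$
where the $s_j$ are independent uniform signs. Set $\eta=1$ and
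$$f(\mathbf x)=\frac{\mu^2}T\sum_v\Phi_v(\mathbf x/\mu).$$
This polynomial has degree at most $d$, is convex on $\mathbb R^n$, and does not depend on the injections.

For $\mathbf x\in[-1,1]^n$, every argument of $\phi$ has modulus at most $(B+2)/\mu=D/2$. There $\phi''\le T/4$. Averaging over the signs gives
$$\mathbf y^{\mathsf T}\nabla^2f(\mathbf x)\,\mathbf y\le\frac14\sum_{v\text{ internal}}\Big(2y_v^2+\sum_{c\text{ child of }v}y_c^2\Big)\le\frac34\|\mathbf y\|^2 .$$
So (C) holds.

**The initial point.** Let $a\in(0,1]$ be a constant fixed below. Give each leaf $v$ the coordinate $a\mu\operatorname{val}(v)$, each internal node the coordinate $0$, and the idle variable the coordinate $1/4$. By (2), $\|\mathbf x_0\|^2\le1/8$. The map $g$ fixes $0$ and is nonexpansive on the cube. Hence the segment from $0$ to $\mathbf x_0$ is admissible, and $1/16\le\|\mathbf x_T\|^2\le1/8$.

Index the data leaves by $(i,\nu,j)$. Let $O_{\pi_i}$ swap the basis vectors $(i,N,j)$ and $(i,\pi_i(j),j)$ for each $j<N$. Let $V$ be a fixed unitary that prepares the vector just described, but with its nonzero data amplitudes at the leaves $(i,N,j)$. Then
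$$U=O_{\pi_k}\cdots O_{\pi_1}V$$
prepares $\mathbf x_0$, and one query uses each oracle once.

**Lemma 4.** *There are $a,c_h,T_0>0$, depending only on $h$, such that for $T\ge T_0$ and all inputs,*
$$x_{T,\mathrm{root}}\cdot\prod_i\chi(\pi_i)\ge c_h/D .$$

*Proof.* In the variables $\mathbf u=\mathbf x/\mu$, a step is $\mathbf u\mapsto\mathbf u-\frac1T\sum_v\nabla\Phi_v(\mathbf u)$. We first show that the following conditions, which hold initially, are preserved.

(i) If $\operatorname{val}(v)=0$, then $u_v=0$.

(ii) If $\pi_i$ takes the value $\nu$, then on each level the unique nonzero-valued nodes of the data and reference trees of $(i,\nu)$ carry equal variables.

For (i), let $\operatorname{val}(v)=0$. The parent of $v$ is not a product node, so its potential is even in $u_v$. If $v$ is internal, then either all its children vanish, or it is a comparison node whose children are equal by (ii). In both cases $\Phi_v$ is even in $u_v$. So the derivative in $u_v$ vanishes.

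For (ii), condition (i) makes the equations along the two paths identical. At their top, the comparison node has $u_v=0$, and its potential is then symmetric in its two children.

Let $\mathcal A$ be the set of nodes joined to the root by a path of nonzero-valued nodes. It consists of the product tree and $k$ paths, each ending at the reference leaf of a missing value. By (i), the variables in $\mathcal A$ obey a closed system. Its size depends only on $h$, and the fan-in $B$ no longer appears.

Since $m$ is odd,
$$\phi''(u)=\frac T4\sin^2\Big(m\arcsin\frac{2u}{m\sqrt T}\Big)\longrightarrow u^2\qquad(T\to\infty),$$
uniformly in $m$ and on compact subsets of $\mathbb C$. Thus $\phi_2=\phi''(1)$ and $\phi_3=\phi'''(1)/2$ tend to $1$, and $\phi''''$ is uniformly bounded near $1$. Taylor expansion on $\mathcal A$ gives
$$\Phi_v=2\phi(1)+\phi_2u_v^2+\tfrac12\phi_2\|z\|^2-\phi_3u_vq_v+R_v,\qquad\|\nabla R_v\|=\mathcal O\big((|u_v|+\|z\|)^3\big).$$

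For a node at level $l$, substitute $u_v=a^{2^l}w_v$. Put $b=a^{2^{l-1}}\le a$, which is the scale of its children $c$. For $w$ in a bounded set and $a$ small,
$$\partial_{u_v}\Phi_v=b^2\big(2\phi_2w_v-\phi_3q_v(w)+\mathcal O(a)\big),\qquad\partial_{u_c}\Phi_v=b\big(\phi_2w_c+\mathcal O(a)\big).$$
A step therefore reads
$$w_v\mapsto w_v+\frac1T\big(-\kappa_l\phi_2w_v+\phi_3q_v(w)+\mathcal O(a)\big).$$
Here $\kappa_l$ equals $1$ at the leaves, $2$ at the root and $3$ elsewhere, and $q_v=0$ at the leaves.

This is a perturbed Euler scheme on the time interval $[0,1]$ for $\dot w_v=-\kappa_lw_v+q_v(w)$. The solution of that equation is $w_v(s)=\operatorname{val}(v)\,y_l(s)$, where
$$y_0(s)=e^{-s},\qquad y_l(s)=\int_0^se^{-\kappa_l(s-s')}\,y_{l-1}(s')^2\,ds' .$$
In particular $y_{3h+1}(1)>0$.

By the discrete Gronwall inequality, the scheme converges to this solution as $a\to0$ and $T\to\infty$. The convergence is uniform in $m$ and in the $2^k$ sign patterns. Fix $a$ and $T_0$ so that the final error at the root is at most half of $|w_{\rm root}(1)|$. The claim follows from $x_{T,\rm root}=\mu\,a^{2^{3h+1}}w_{\rm root}$ and $\mu\ge1/D$. ∎

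Suppose now that a $Q$-query circuit solves the block task with $\epsilon\le c_h/(2D)$. Its diagonal entry at the root satisfies Lemma 3 with $\beta=c_h/(2D)$. By (2),
$$Q=\Omega_h\big(D^{\,2h/(h+2)-2^{-h}}\big).$$

For the state task, consider the observable $|\mathrm{root}\rangle\langle\mathrm{idle}|+|\mathrm{idle}\rangle\langle\mathrm{root}|$ on the flagged branch. In the target state its expectation is $x_{T,\rm root}/(2\|\mathbf x_T\|^2)$. In the actual output it therefore has the sign of $\prod_i\chi(\pi_i)$ and modulus at least $c_h/D$. This expectation is a matrix entry of a $2Q$-query circuit, so the same bound holds. Taking $h$ large proves the following.

**Theorem 2.** *For every $\gamma\in(0,1)$ there are $c,T_0>0$ with the following property. For all $d\ge4$ and $T\ge T_0$, there is a convex polynomial of degree at most $d$ in $\mathcal O(d^4T^2)$ variables, satisfying (C) with $\eta=1$, for which the block task with $\epsilon\le c/(d\sqrt T)$ needs at least $c\,(d^2T)^{1-\gamma}$ queries. The same holds for the state task with $\lambda=1/4$, even when the segment from $0$ to $\mathbf x_0$ is promised to be admissible.*

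### C. Separable case

Let $f(\mathbf x)=\sum_i\mathscr F(x_i)$. Gradient descent acts on each coordinate separately, so in this subsection $g$ and $G$ denote the scalar maps. We replace $G$, whose degree can be exponential in $T$, by one polynomial of low degree.

Apply Lemma 2 in one variable with $\delta=\epsilon/4$, $\sigma=\sigma_\delta$ and $\Psi=\frac43G$. Define
$$\varphi(u)=\tfrac34\,\mathbb E\operatorname{Re}\Psi^\flat(u+i\sigma\xi''),\qquad H(w)=\frac1{\sqrt{2\pi}\,\sigma}\int_{\mathbb R}\varphi(u)\,e^{-(w-u)^2/(2\sigma^2)}\,du .$$
Then $|H|\le3/4$ on $\mathbb R$, and $|H(x)-G(x)|\le2\delta$ at every admissible $x$.

The function $H$ is entire, with $|H(w)|\le e^{(\operatorname{Im}w)^2/(2\sigma^2)}$. The Bernstein ellipse of parameter $1+r$ lies in the strip $|\operatorname{Im}w|\le r$, where $|H|\le(4(T+1)/\delta)^8$. By Fact 3(b), a Chebyshev truncation $\mathcal P$ of degree $\mathcal O(r^{-1}\log(T/(r\delta)))$ is within $\delta$ of $H$ on $[-1,1]$. So $|\mathcal P|\le1$ on $[-1,1]$, and $|\mathcal P-G|\le\epsilon$ at admissible points.

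**Algorithm 2.**

1. Compute $\mathcal P$ and its signal-processing angles classically.
2. Block encode $\operatorname{diag}(\mathbf x_0)$ by Fact 1.
3. Apply $\mathcal P$ by Fact 2.

**Theorem 3.** *For separable $f$ under (C) and (D), the block task takes $\mathcal O(d\sqrt T\log(dT/\epsilon))$ queries. After classical preprocessing, the circuit has $\mathcal O(\log n)$ further gates per query and $\mathcal O(\log n)$ qubits.*

For the lower bound, take $m$ as in Section III B and set
$$\eta=1,\qquad\mathscr F''=C_m^2,\qquad\mathscr F(0)=\mathscr F'(0)=0 .$$
For $d=4$ this is $\mathscr F(x)=x^4/12$. Assumption (C) holds and $|g(x)|\le|x|$ on $[-1,1]$, so all of $[-1/2,1/2]$ is admissible. Put $\Gamma(w)=G(\sin rw)/r$.

**Lemma 5.** *We have $|\Gamma(w)|\le1$ for $|w|\le1/4$. If $j=3^p$ with $1\le p\le T/2$, the coefficient of $w^j$ in $\Gamma$ has modulus at least $600^{-j}$.*

*Proof.* Lemma 1 at the origin and induction on $t$ give $|g^t(z)|\le2|z|$ for $|z|\le r/2$ and $t\le T$. This proves the first claim.

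Since $m$ is odd, $C_m(iy)=\pm i(my+\cdots)$, where the polynomial in brackets has nonnegative coefficients. Hence $\hat g(y)=g(iy)/i$ has nonnegative coefficients, and $\hat g^t$ dominates $y+tm^2y^3/3$ coefficient by coefficient. Also $G(\sin iy)/i=\hat g^T(\sinh y)$ dominates $\hat g^T(y)$.

Split off consecutive blocks of $\lceil T2^{-l-1}\rceil$ steps, for $l=1,\dots,p$. Their total length is at most $T/2+p\le T$. Keep only the cubic term of each block and the linear term of the remaining steps. The coefficient of $y^j$ in $\hat g^T$ is then at least
$$\prod_{l=1}^p\Big(\frac{m^2T}{6\cdot2^l}\Big)^{3^{p-l}}\ge\big(m\sqrt{T/6}\big)^{j-1}2^{-3j/4}\ge(343r)^{1-j}\,2^{-3j/4}.$$
Multiplying by $r^{j-1}$ gives the second claim. ∎

Let $U_\theta$ act as $\begin{pmatrix}\sin\theta&\cos\theta\\\cos\theta&-\sin\theta\end{pmatrix}$ on $|0\rangle$ and $|n\rangle$, and as the identity elsewhere. It prepares $\mathbf x_0=(\sin\theta,0,\dots,0)$. The first diagonal entry of a $Q$-query block encoding is a trigonometric polynomial $\tau(\theta)$ of degree at most $Q$. It satisfies $|\tau|\le1$ on $\mathbb R$, and $|\tau(\theta)-G(\sin\theta)|\le\epsilon$ for $|\theta|\le1/2$.

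Put $P(w)=\tau(rw)/r$, $q=Qr$ and $\delta=\epsilon/r$, and assume $\delta\le1$. For real $w$, the two bounds on $\tau$ give
$$|P(w)|\le2|w|+1\le3|w\pm i|.$$
Apply the maximum principle to the bounded function $P(w)e^{\pm iqw}/(w\pm i)$ in the upper or lower half-plane. This yields
$$|P(w)|\le3(1+|w|)\,e^{q|w|}\qquad(w\in\mathbb C).$$

The difference $\Gamma-P$ has modulus at most $\delta$ on $[-1/4,1/4]$, and at most $5e^q$ on the disc $|w|\le1/4$. By Fact 3(c), its modulus is at most $\sqrt{5\delta}\,e^q$ on $|w|\le1/12$.

Use Cauchy's estimate for $P$ at radius $1200$ and for $\Gamma-P$ at radius $1/12$. For $j$ as in Lemma 5, we obtain
$$600^{-j}\le3603\,e^{1200q}\,1200^{-j}+12^j\sqrt{5\delta}\,e^q,$$
and therefore
$$e^{-1200q}\le3603\cdot2^{-j}+7200^j\sqrt{5\delta}.\tag{3}$$

For small $\delta$, let $j$ be the largest power of $3$ with $7200^j\le\delta^{-1/4}$. Then $j=\Theta(\log(1/\delta))$ and $j\le\log(1/\epsilon)$. Lemma 5 thus applies whenever $\log(1/\epsilon)\le3^{T/2}$. The right side of (3) is $\delta^{\Omega(1)}$, so $q=\Omega(\log(1/\delta))$. We have proved the following.

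**Theorem 4.** *There is an absolute constant $c>0$ such that, for $d\ge4$ and $\exp(-3^{T/2})\le\epsilon\le c/(d\sqrt T)$, the block task for the separable objective above needs*
$$\Omega\Big(d\sqrt T\,\log\frac1{\epsilon d\sqrt T}\Big)$$
*queries. If also $\epsilon\le c/(d^2T)$, the worst-case complexity of separable objectives under (C) and (D) is $\Theta(d\sqrt T\log(1/\epsilon))$.*

Some lower limit on $\epsilon$ is necessary, since applying $G$ exactly costs $\mathcal O(d^T)$ queries for this objective.

## IV. Discussion

**The role of convexity.** Convexity cannot be dropped. For $\mathscr F=x^4-x^2/4$ and $\eta=1/12$, the origin is fixed, while the admissible point $\frac14(49/48)^{-T}$ is carried to at least $1/4$. Bernstein's inequality $|\tau'|\le Q$ then forces $Q=\Omega((49/48)^T)$ for $\epsilon\le1/10$. This is the discrimination argument of [7, 9].

Strong convexity helps further. If also $\eta\nabla^2f\succeq I/\kappa$ on the cube with $\kappa>1$, the proof of Lemma 1 applies to $Dg/(1-1/\kappa)$. Then (1) holds with $r=1/(20d\sqrt\kappa)$. In Theorems 1 and 3, $T$ may therefore be replaced by $\min(T,\kappa)$ outside the logarithms.

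**Gate count.** We do not claim that step 2 of Algorithm 1 is efficient. For the sums of few monomials considered in [1], there is an efficient variant.

**Proposition 5.** *Assume (C) and (D). Let $\eta f$ be given by $K$ monomials with $b$-bit rational coefficients, involving $n_f$ variables in total. The block task can be solved with $n_f\,d\sqrt T\operatorname{polylog}(n_fdT/\epsilon)$ queries and $\operatorname{poly}(K,d,T,b,\log n,\log(1/\epsilon))$ gates.*

*Proof.* The other variables do not move, and Fact 1 handles them. Apply Lemma 2 to the $n_f$ active variables, with $\sigma=\sigma_\delta$ and $\delta$ a small multiple of $\epsilon$.

For each active $j$, run Gaussian phase estimation [18] on $e^{ix_{0,j}}$. Use the window $e^{-\sigma^2l^2}$ on $|l|\le J$, where $J=\mathcal O(\sigma^{-1}\sqrt{\log(n_f/\delta)})$. Hamiltonian simulation [19] of $\operatorname{diag}(\mathbf x_0)$ supplies the controlled phases with $J\operatorname{polylog}(Jn_f/\delta)$ queries.

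The outcome probabilities are proportional to the grid values of $|\sum_le^{-\sigma^2l^2}e^{il(x_{0,j}-y)}|^2$. By Poisson summation, this density, once normalized, is within total variation $\mathcal O(\delta/n_f)$ of that of $x_{0,j}+\sigma\xi'_j$. Its derivative is $\mathcal O(J^2)$. On an exponentially fine grid we thus sample $\mathbf x_0+\sigma\xi'$ to polynomially many bits, up to total variation $\mathcal O(\delta)$.

Add independent noise $i\sigma\xi''$ and run the $T$ steps reversibly in fixed-point arithmetic. On $\Omega_{\mathbf x_0}$, Lemma 1 with $\rho=2r$ shows that each step amplifies rounding errors by at most $4$. So polynomially many bits suffice. Write the real part of the requested coordinate, clipped to $[-1,1]$, into the amplitude of an ancilla, and undo the other operations. The encoded entry is the expectation of this number, which is within $\mathcal O(\delta)$ of the target by Lemma 2. ∎

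For a bounded number of active variables, the query count is thus $d\sqrt T$ up to logarithms. The quadratically larger cost in Theorem 2 needs both coupling and high dimension.

**Comparison to Ref. [1].** That work ensures (D) by requiring $\|\mathbf x_0\|+\eta T\max_{\mathscr D}\|\nabla f\|\le1/2$. We use only (D), and our hard instances are admissible without meeting that sufficient condition.

The read-out in [1] succeeds with probability $\|\mathbf x_T\|^2/n$, which is at most $1/(4n)$ under its condition. The state part of Theorem 1 avoids this loss by applying a matrix to $\mathbf x_0$, as Rattew and Rebentrost [20] do for entrywise functions.

Our lower bounds treat $U$ as a subroutine, as both algorithms of [1] do. They do not apply to algorithms that inspect a circuit for $U$.

## V. Conclusion

Under (C) and (D), the exponential number of state preparations in quantum gradient descent is unnecessary. At the precisions stated above, it falls to about $d\sqrt T$ for separable objectives and to about $d^2T$ in general, and neither exponent can be lowered. It remains open to replace the loss $(d^2T)^\gamma$ in Theorem 2 by logarithms, and to determine the complexity for intermediate numbers of variables.

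## References

[1] N. A. Nghiem, *Simple quantum gradient descent without coherent oracle access*, arXiv:2412.18309.

[2] P. Rebentrost, M. Schuld, L. Wossnig, F. Petruccione, S. Lloyd, New J. Phys. 21, 073023 (2019).

[3] A. Gilyén, Y. Su, G. H. Low, N. Wiebe, STOC 2019.

[4] N. A. Nghiem, arXiv:2503.02515.

[5] I. Kerenidis, A. Prakash, Phys. Rev. A 101, 022316 (2020).

[6] S. Sachdeva, N. K. Vishnoi, *Faster Algorithms via Approximation Theory* (2014).

[7] J.-P. Liu, H. Ø. Kolden, H. K. Krovi, N. F. Loureiro, K. Trivisa, A. M. Childs, PNAS 118, e2026805118 (2021).

[8] K. Wang, Z. Jia, S. Veerapaneni, Z. Ding, arXiv:2605.20071.

[9] A. M. Childs, J. Young, Phys. Rev. A 93, 022314 (2016).

[10] A. M. Childs, arXiv:2609.05679.

[11] B. Augustino et al., arXiv:2609.09035.

[12] L. A. Stefanski, Commun. Stat. Theory Methods 18, 4335 (1989).

[13] S. A. Khan, S. Prabhu, L. G. Wright, P. L. McMahon, arXiv:2507.15845.

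[14] P. Beame, W. Machmouchi, Quantum Inf. Comput. 12, 670 (2012).

[15] A. Ambainis, J. Comput. Syst. Sci. 64, 750 (2002).

[16] T. Lee, J. Roland, Comput. Complexity 22, 429 (2013).

[17] R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf, J. ACM 48, 778 (2001).

[18] Y. Chen, A. Gilyén, R. de Wolf, SODA 2025.

[19] G. H. Low, I. L. Chuang, Quantum 3, 163 (2019).

[20] A. G. Rattew, P. Rebentrost, arXiv:2309.09839.

[21] D. Motlagh, N. Wiebe, PRX Quantum 5, 020368 (2024).

[22] L. N. Trefethen, *Approximation Theory and Approximation Practice* (SIAM, 2013).

[23] T. Ransford, *Potential Theory in the Complex Plane* (Cambridge, 1995).

[24] D. Revuz, M. Yor, *Continuous Martingales and Brownian Motion* (Springer, 1999).

## Appendix: Preliminaries

A unitary $W$ is an *$\epsilon$-approximate block encoding* of $A$ if $\|(\langle0|\otimes I)W(|0\rangle\otimes I)-A\|\le\epsilon$.

**Fact 1** [20]. An exact block encoding of $\operatorname{diag}(\mathbf x_0)$ costs $\mathcal O(1)$ queries and $\mathcal O(\log n)$ gates and ancillas.

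**Fact 2** [19, 21]. Suppose a Hermitian matrix $X$ has an exact block encoding with $a$ ancillas, and $\mathcal P$ is a real polynomial of degree $J$ with $|\mathcal P|\le1$ on $[-1,1]$. Then $\mathcal P(X)$ can be block encoded with $\mathcal O(J)$ uses of that encoding, $\mathcal O((a+1)J)$ gates and $\mathcal O(1)$ further ancillas.

**Fact 3** [22, 23].

(a) A polynomial of degree at most $d$ that is bounded by $1$ on $[-1,1]$ is bounded by $(|w|+\sqrt{1+|w|^2})^d\le e^{d|w|}$ at $w\in\mathbb C$.

(b) If $H$ is holomorphic and bounded by $M$ inside the Bernstein ellipse of parameter $\rho>1$, its Chebyshev truncation of degree $J$ has error at most $2M\rho^{-J}/(\rho-1)$ on $[-1,1]$.

(c) Let a function be holomorphic near the closed unit disc, bounded by $M$ on the disc and by $\delta\le M$ on $[-1,1]$. Then it is bounded by $\sqrt{\delta M}$ on $|w|\le1/3$. This is the two-constants theorem in each half-disc, where the diameter has harmonic measure at least $1-\frac4\pi\arctan|w|>\frac12$.

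**Fact 4** [24]. Let $Z$ be Brownian motion in $\mathbb C^n$ with independent standard real and imaginary coordinates, and let $\Psi$ be a polynomial. The real and imaginary parts of $\Psi(Z_s)$ are continuous local martingales, each with quadratic variation $\int\sum_j|\partial_j\Psi(Z_s)|^2\,ds$. A continuous local martingale that starts at $0$ and has quadratic variation at most $V$ reaches absolute value $y$ with probability at most $2e^{-y^2/(2V)}$.
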